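# Asymptotically Minimal Transmission Rates for Data-Driven Control of Drifting Network Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many transmissions a linear network system needs when it is known only through noisy data. The agents must drive the state from a known ball to zero while the plant varies arbitrarily in time within the data-consistent set. That set is assumed comparable to a ball of radius $\varepsilon$ around the true plant. For every stabilizable network whose physical and communication links together form a strongly connected graph, every event-triggering scheme needs a worst-case rate of at least $(\kappa-o(1))/\ln(1/\varepsilon)$ as $\varepsilon\to0$. The constant $\kappa$ is the value of an explicit scheduling problem. Under a structural condition, which holds in particular when the eigenvalues are distinct, a scheme with local triggers and a shared random dither attains the bound. Thus $\kappa/\ln(1/\varepsilon)$ is the exact first-order trade-off between data quality and communication for these networks.

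## I. Introduction

Event-triggering schemes (ETSs) are meant to control interconnected systems with few transmissions. Wang, Sun, Wang, Allgöwer, and Chen [1] showed that a distributed ETS and a controller can be co-designed from noisy data, using the representation of consistent systems in [2]. Other data-based designs appear in [3], [4]. These results certify a chosen scheme, but do not say how many transmissions are necessary. In the example of [1], the data-driven design sends 109 packets and the model-based one sends 42. One would like to know how much communication the uncertainty forces, and whether a better trigger could avoid it.

Known fundamental limits answer different questions. Data-rate theorems count bits, for single loops [5], networks [6], [7], uncertain plants [8], event-triggered encoders [9], and learning controllers [10]. For a known plant with one scheduler, [11] compares the packet rates of event-triggered and periodic control. Decentralized control theory decides whether a known network can be stabilized without messages [12]–[14], or with permanently available links [15]. To our knowledge, the minimal packet rate of a network had not been related to the quality of its data.

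The problem has several sources of difficulty. Agents can signal through the physical couplings, packets can be relayed and shared between modes, and silence carries information. Moreover, the effect of model error scales with the state, which the controller itself determines.

The contributions are as follows.

- **c1)** We prove the lower bound $(\kappa-o(1))/\ln(1/\varepsilon)$ for drifting, stabilizable, strongly connected networks. It covers nonlinear, adaptive, and randomized controllers, packets of unlimited size, and triggers that read the whole network state for free.
- **c2)** Under an additional generic condition, we construct a distributed controller and a randomized ETS that attain the same constant from a known ball of initial states.

We borrow signalling through the plant from [12], [13], predictive quantization with a shrinking range from the data-rate literature [5], time-respecting paths from [16], and randomly shifted rounding from [17].

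Section II states the problem. Section III defines $\kappa$ and proves both bounds. Section IV gives examples, and Section V concludes.

*Notation.* The Euclidean and spectral norms are $|\cdot|$ and $\|\cdot\|$. We put $r^+:=\max\{r,0\}$ and $\ln0:=-\infty$. A map on the zero space has spectral radius $0$. All decision rules are Borel measurable.

## II. Problem Formulation

### A. Event-triggered control of network systems

Consider agents $\mathcal V=\{1,\dots,N\}$ and the system

$$x(t+1)=Ax(t)+\sum_{i\in\mathcal V}B_iu_i(t)+w(t),\qquad x(t)\in\mathbb R^n, \tag{1}$$

where $w$ will represent model error and $B:=[B_1\ \cdots\ B_N]$. Agent $i$ chooses $u_i$ and measures its own block $x_i=C_ix$. The blocks partition $x$. An agent may have no measurement or no input.

There is a finite nonempty set $\mathcal E$ of *packets*. Each $e\in\mathcal E$ has a sender, a set of receivers, and a price $c_e>0$ per use. Unit prices count transmissions. At each time $t$, a *scheme* acts in this order.

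1. The agents take their measurements and see a shared number $\omega(t)$, uniform on $[0,1)$ and independent of the past.
2. A trigger selects a subset of $\mathcal E$. It may use the entire history of the network, and its selection may be public.
3. Each selected packet carries an arbitrary function of its sender's information. The packets are delivered simultaneously.
4. Each agent computes its input from its information.

**Remark 1 (Scope).** To obtain the architecture of [1], treat the sensor and the controller of each subsystem as separate agents. The packet of sensor $i$ is received by controller $i$ and the neighboring controllers. Static and dynamic triggers, with or without neighbors' states, are then special cases.

Let

$$\mathcal R_i:=\sum_{k<n}\operatorname{im}A^kB_i,\qquad \mathcal U_i:=\bigcap_{k<n}\ker C_iA^k$$

be the reachable and unobservable subspaces of agent $i$. For $J\subseteq\mathcal V$, put $\mathcal R_J:=\sum_{i\in J}\mathcal R_i$ and $\mathcal U_J:=\bigcap_{i\in J}\mathcal U_i$, with $\mathcal R_\emptyset=0$ and $\mathcal U_\emptyset=\mathbb R^n$. All these subspaces are $A$-invariant. There is a *physical link* $i\to j$ if $C_jA^kB_i\ne0$ for some $k<n$.

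**Assumption 1 (Network).** The pair $(A,B)$ is stabilizable. The physical links and the sender-to-receiver arcs of the packets together form a strongly connected graph.

### B. Data-consistent systems and the minimal rate

The matrices $A$, $B$ are unknown. As in [1], [2], an offline experiment gives $X^+=AX+BU+W$ with a known bound $\|W\|\le\bar w$. With $Z:=[X^\top\ U^\top]^\top$, the consistent systems form the set

$$\Sigma:=\{[A'\ B']:\|X^+-[A'\ B']Z\|\le\bar w\}.$$

Write $\mathbb B(r)$ for the closed ball of radius $r$ around the true $[A\ B]$. We consider families $\Sigma_\varepsilon$ such that, for a fixed $\chi\ge1$,

$$\mathbb B(\varepsilon)\subseteq\Sigma_\varepsilon\subseteq\mathbb B(\chi\varepsilon),\qquad L:=\ln(1/\varepsilon)\to\infty. \tag{2}$$

For example, suppose $Z$ has full row rank and $\|W\|\le\bar w/2$. The triangle inequality gives the inclusions in (2) with $\varepsilon=\bar w/(2\sigma_{\max}(Z))$ and $\chi=3\sigma_{\max}(Z)/\sigma_{\min}(Z)$. So $\varepsilon$ is the noise-to-signal ratio of a well-conditioned experiment.

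A *drift* selects $[A_t\ B_t]\in\Sigma$ at each time, using the history up to and including $u(t)$ and possibly its own randomness. The plant then obeys (1) with

$$w(t)=(A_t-A)x(t)+(B_t-B)u(t).$$

A scheme is *admissible* if $x(t)\to0$ almost surely for every drift and every $|x(0)|\le1$. Let $\Pi(t)$ be the total price paid up to time $t$. The minimal transmission rate is

$$R(\Sigma):=\inf_{\text{admissible schemes}}\ \sup_{\text{drifts},\ |x(0)|\le1}\ \mathbb E\Big[\limsup_{t\to\infty}\frac{\Pi(t)}t\Big]. \tag{3}$$

As in the informativity framework [18], this quantity depends on the plant only through the data.

**Remark 2 (Drift).** Certificates like those in [1] use one Lyapunov functional and apply the S-procedure at each time step separately. They make no use of the plant being constant, so (3) is their natural benchmark. A constant plant without online noise poses a different problem, since online learning can then replace the offline data. Our lower bound does not concern that problem.

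## III. Main Results

### A. The network constant

A *word* $\sigma=e_1\cdots e_m$ is a finite sequence of packets, with total price $c(\sigma)$. Agent $i$ *reaches* $j$ through $\sigma$ if some path from $i$ to $j$ consists of physical links and of packets of $\sigma$ taken in their order. The empty path is allowed. Let $I_\sigma(J)$ be the set of agents that reach a member of $J$. Define

$$\ell(\sigma):=\max_{J\subseteq\mathcal V}\ \ln\rho\Big(A\text{ on }\big(\mathcal U_{I_\sigma(J)}+\mathcal R_{\mathcal V\setminus J}\big)\big/\mathcal R_{\mathcal V\setminus J}\Big), \tag{4}$$

where $\rho$ is the spectral radius. This is the growth exponent of errors that the agents in $J$ cannot hear about and the other agents cannot correct.

Inserting packets into a word cannot increase $\ell$. For the empty word, (4) corresponds to the quotient fixed modes of [14], and we write $\ell_0:=\ell(\emptyset)$.

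**Definition 1.** A *schedule* consists of a word $\sigma=e_1\cdots e_m$, times $0=t_0\le t_1\le\dots\le t_{m+1}=T$ with $T>0$, and real *levels* $s_0,\dots,s_{m+1}$, such that

$$\ell(e_{p+1}\cdots e_{q-1})\,(t_q-t_p)\le1+s_q-s_p,\qquad 0\le p<q\le m+1. \tag{5}$$

A constraint with exponent $-\infty$ is void. The *growth* of the schedule is $\Gamma:=s_{m+1}-s_0+1$. The network constant is

$$\kappa:=\inf\{c(\sigma)/T:\ \text{schedules with }\Gamma<0\}. \tag{6}$$

To interpret (5), measure time in units of $L$, and let $e^{Ls_p}$ be the size of the state when $e_p$ is sent. The drift can then inject an error of size $e^{L(s_p-1)}$. Constraint (5) says that this error has grown to at most $e^{Ls_q}$ when $e_q$ is sent. For a fixed word, the supremum of $T$ is given by a linear program.

**Lemma 1 (Padding).** Under Assumption 1, $\kappa<\infty$, and there is $C_1$ such that every schedule satisfies

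$$\kappa T\le c(\sigma)+C_1(\Gamma^++1). \tag{7}$$

*Proof.* Two schedules can be concatenated as follows. Shift the levels of the second so that its initial level is one more than the final level of the first. Then delete the two endpoints at the junction. A window crossing the junction has an exponent no larger than that of either of its two parts, so adding their constraints gives (5). Prices, durations, and growths add.

By strong connectivity, there is a nonempty word $\sigma_*$ through which everyone reaches everyone. Since $\mathcal U_{\mathcal V}=0$, only $J=\emptyset$ contributes to $\ell(\sigma_*)$. Stabilizability therefore gives $\ell(\sigma_*)<0$.

Choose $T_*>0$ with $\ell_0T_*\le1/4$, and $0<\gamma\le\min\{1/4,-\ell(\sigma_*)T_*\}$. With any ordered times in $[0,T_*]$, the levels $1,\frac12,\dots,\frac12,-\gamma$ make $\sigma_*$ a schedule of growth $-\gamma$. Appending $\lfloor\Gamma^+/\gamma\rfloor+1$ copies of it to a given schedule makes the growth negative. This proves (7). ∎

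### B. A lower bound for all ETSs

Packets sent at the same instant are listed in a fixed order when we form words.

**Lemma 2 (Hidden direction).** There is $c_*>0$ such that each word $\sigma$ with $\ell(\sigma)>-\infty$ has a unit vector $v_\sigma$ with the following property. Take two runs of a scheme on (1) with the same $\omega$, which agree up to and including $u(\tau)$. Suppose $w(\tau)-w'(\tau)=\alpha v_\sigma$. Suppose also that, at all times strictly between $\tau$ and $t>\tau$, they have the same disturbances and select the same packets, which form $\sigma$. Then

$$|x(t)-x'(t)|\ge c_*|\alpha|\,e^{\ell(\sigma)(t-\tau)}. \tag{8}$$

*Proof.* Let $J$ attain the maximum in (4), and let $I=I_\sigma(J)$. The quotient in (4) contains an invariant line or plane on which $A$ is similar to $e^{\ell(\sigma)}$ times an orthogonal map. Hence some unit vector $v_\sigma\in\mathcal U_I$ satisfies

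$$\operatorname{dist}(A^kv_\sigma,\mathcal R_{\mathcal V\setminus J})\ge c_*e^{\ell(\sigma)(k+1)},\qquad k\ge0.$$

There are finitely many pairs $(I,J)$, so one $c_*$ suffices.

Mark the agents outside $I$, and close the marked set under physical links. Whenever a marked agent sends a packet, mark its receivers and close the set again. By the definition of $I$, no agent of $J$ is marked before time $t$.

By induction on time, every unmarked agent has the same information in both runs. Indeed, it does not see the free response of $v_\sigma\in\mathcal U_I$. It has no physical link from a marked agent, and only marked agents can have applied different inputs. Finally, its packets come from unmarked senders.

The agents in $J$ therefore apply the same inputs in both runs. Thus $x(t)-x'(t)\in\alpha A^{t-\tau-1}v_\sigma+\mathcal R_{\mathcal V\setminus J}$, which gives (8). ∎

**Theorem 1 (Necessary rate).** Under Assumption 1 and (2),

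$$\liminf_{\varepsilon\to0}R(\Sigma_\varepsilon)\ln(1/\varepsilon)\ge\kappa.$$

*Proof.* If $\ell_0\le0$, the empty word with constant levels is a schedule for every $T$, and (7) gives $\kappa=0$. So assume $\kappa>0$, and hence $\ell_0>0$. Fix an admissible scheme and $|x(0)|=1$.

*Step 1: The drift.* Put $\tau_0=0$, and let $\tau_1<\tau_2<\cdots$ be the positive transmission instants. Let $\xi_0,\xi_1,\dots$ be independent and uniform on the unit ball. Set

$$k_p:=\lfloor\ln|x(\tau_p)|\rfloor,\qquad w(\tau_p):=\varepsilon e^{k_p}\xi_p,$$

and $w=0$ at all other times. This is produced by $B_t=B$ and, at the instants $\tau_p$, by $A_t=A+wx^\top/|x|^2$. These plants lie in $\mathbb B(\varepsilon)$.

Almost surely, every $\tau_p$ is finite and $x(\tau_p)\ne0$. To see this inductively, fix $\omega,\xi_0,\dots,\xi_{p-1}$ and a line parallel to $v_\emptyset$. By (8), at most one $\xi_p$ on this line gives a bounded run with no further transmission. Also, for each value of $\tau_{p+1}$, at most one gives $x(\tau_{p+1})=0$. Fubini's theorem and admissibility prove the claim. On the exceptional null set we stop perturbing.

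*Step 2: Growth in all windows at once.* The transmission times and the numbers $k_p$ leak information, which we must bound. Call

$$\big(\tau_r-\tau_{r-1},\ \text{packets selected at }\tau_r,\ k_r-k_{r-1}\big)$$

the $r$th *record*. Fix $\eta\in(0,1/4]$, and give this record the weight

$$b_r:=\eta(\tau_r-\tau_{r-1})+\eta|k_r-k_{r-1}|+\beta.$$

Choose $\beta>0$, depending only on $\eta$ and $|\mathcal E|$, so that $\sum e^{-b}\le1/2$ over all possible records. Then $\exp(-\sum_rb_r)$ sums to at most $1$ over all nonempty finite strings of records.

Let $\sigma_{pq}$ be the word sent strictly between $\tau_p$ and $\tau_q$. Define

$$F_{pq}:=k_p-k_q-L+\ell(\sigma_{pq})(\tau_q-\tau_p),\qquad D_p:=\sup_{q>p}\Big(F_{pq}-\sum_{r=p+1}^qb_r\Big)^+.$$

The records $p+1,\dots,q$ determine $F_{pq}$. Fix one such string with $F_{pq}>-\infty$, and fix all the randomness except $\xi_p$.

Two values of $\xi_p$ that produce this string give the same packet selections and disturbances between $\tau_p$ and $\tau_q$. Both give $|x(\tau_q)|<e^{k_q+1}$. If they lie on a line parallel to $v_{\sigma_{pq}}$, then (8) bounds their distance by $(2e/c_*)e^{-F_{pq}}$. By Fubini's theorem, the string has probability at most $Ce^{-F_{pq}}$, where $C$ depends only on the network.

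Summing over the strings with $F_{pq}>d+\sum b_r$ gives $\mathbb P(D_p>d)\le Ce^{-d}$ for $d\ge0$. Hence $\mathbb ED_p\le C$.

*Step 3: Extracting a schedule.* Put

$$\mathsf B_m:=\sum_{r=1}^mb_r,\qquad \mathsf D_m:=\sum_{p<m}D_p,\qquad S_m:=k_m+\mathsf B_m+\mathsf D_m.$$

The definition of $D_p$ yields

$$\ell(\sigma_{pq})(\tau_q-\tau_p)\le L+S_q-S_p\qquad(p<q). \tag{9}$$

Give every packet sent at $\tau_p$, $0<p<m$, the time $\tau_p/L$ and the level $S_p/L$. Use $p=0$ and $p=m$ for the endpoints. For entries at different instants, (5) follows from (9) and the monotonicity of $\ell$. For entries at the same instant it is trivial. We obtain a schedule of duration $\tau_m/L$ and growth $\Gamma_m=1+(S_m-S_0)/L$.

*Step 4: Bounding its growth.* Below, $O(1)$ is bounded in $m$ along a run. By admissibility, $k_m$ is bounded above. Since $\ell_0>0$, the definition of $D_{r-1}$ gives $k_{r-1}-k_r\le L+b_r+D_{r-1}$. Therefore

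$$\sum_{r=1}^m|k_r-k_{r-1}|=k_m-k_0+2\sum_{r=1}^m(k_{r-1}-k_r)^+\le2(mL+\mathsf B_m+\mathsf D_m)+O(1).$$

Inserting this in the definition of $\mathsf B_m$ and using $\eta\le1/4$, we get

$$\mathsf B_m\le2\eta\tau_m+(2\beta+4\eta L)m+\mathsf D_m+O(1).$$

It follows that

$$\Gamma_m^+\le\frac{2\eta\tau_m}L+m\Big(4\eta+\frac{2(\beta+\mathsf D_m/m)}L\Big)+O(1).$$

Let $\bar D:=\liminf_m\mathsf D_m/m$. Fatou's lemma gives $\mathbb E\bar D\le C$. Apply (7), use $m\le\Pi(\tau_m)/\min_ec_e$, and let $m\to\infty$ along a subsequence attaining $\bar D$. With $C_2:=C_1/\min_ec_e$, this gives

$$L\limsup_{t\to\infty}\frac{\Pi(t)}t\ge\frac{\kappa-2C_1\eta}{1+C_2\big(4\eta+2(\beta+\bar D)/L\big)}.$$

For small $\eta$, the right side is convex and decreasing in $\bar D$. By Jensen's inequality, its expectation is at least its value at $\bar D=C$. No constant depends on the scheme. Letting $L\to\infty$ and then $\eta\to0$ proves the theorem. ∎

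### C. Controller and ETS design

**Assumption 2 (Common basis).** There is a basis $v_1,\dots,v_n$ of $\mathbb R^n$ such that every $\mathcal R_i$ and every $\mathcal U_i$ is spanned by basis vectors. Each $v_a$ lies in the spectral subspace of $A$ for the eigenvalues of one modulus $r_a$.

**Remark 3 (Genericity).** Assumption 2 holds if every eigenvalue has geometric multiplicity one. In that case the invariant subspaces of each real primary component form a chain, and one takes a basis adapted to these chains. It therefore holds for almost every $A$ with any prescribed sparsity pattern that leaves the diagonal free.

We say that agent $i$ *observes* $a$ if $v_a\notin\mathcal U_i$, and *controls* $a$ if $v_a\in\mathcal R_i$. The coordinates that $i$ observes are linear functions of $x$ modulo $\mathcal U_i$. Every coordinate has an observer, because $\mathcal U_{\mathcal V}=0$.

**Lemma 3 (Undelivered coordinates).** Under Assumption 2, if no observer of $a$ reaches a controller of $a$ through $\sigma$, then $\ln r_a\le\ell(\sigma)$.

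*Proof.* Let $J$ be the set of controllers of $a$. Then $v_a\in\mathcal U_{I_\sigma(J)}$, while $\mathcal R_{\mathcal V\setminus J}$ is spanned by other basis vectors. So $v_a$ has a nonzero class in the quotient in (4). This class is annihilated by a polynomial in $A$ whose roots all have modulus $r_a$. ∎

**Lemma 4 (Signalling).** Let $i\to j$ be a physical link, and suppose $|w|\le\nu$ for a commonly known $\nu>0$. For large $L$, agent $i$ can convey any integer $z$ to $j$ exactly in $3n$ steps, during which the other agents apply zero input. Its inputs have size $O(L\nu|z|)$ and make zero net contribution to the final state in (1).

*Proof.* Choose $\bar u$ and $k<n$ with $C_jA^kB_i\bar u\ne0$. All inputs are zero for the first $n$ steps. By the Cayley–Hamilton theorem, $j$ can then predict its free response over the window with error $O(\nu)$, whatever the size of the state.

Agent $i$ applies one pulse $L\nu z\bar u$, followed by $n-1$ zeros. After subtracting its prediction, $j$ sees $L\nu z\,C_jA^kB_i\bar u+O(\nu)$ and recovers $z$ by rounding. The response to the pulse lies in $\mathcal R_i$, so $i$ can cancel it in the last $n$ steps. ∎

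**Theorem 2 (Achievable rate).** Under Assumptions 1 and 2 and (2),

$$\limsup_{\varepsilon\to0}R(\Sigma_\varepsilon)\ln(1/\varepsilon)\le\kappa.$$

The bound is attained by schemes in which each sender decides to transmit from its own information, and selections are not public. For $|x(0)|\le1$, their state converges exponentially for every drift and every realization of $\omega$.

*Proof. Step 1: Preparing the schedule.* Take a schedule with $\Gamma<0$ and $c(\sigma)/T$ close to $\kappa$. Multiply its times and levels by $1-2\theta$, with $\theta>0$ so small that the growth stays negative. Perturb the times slightly to make them rational and strictly increasing, and shift the levels so that $s_0=1$.

Now (5) holds with $1-\theta$ in place of $1$, and $s_{m+1}<0$. The ratio $c(\sigma)/T$ is still as close to $\kappa$ as desired.

Let $s(\cdot)$ interpolate the levels linearly. If the packets with times in $(\tau,t)$ form a word of finite exponent $\ell$, then

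$$\ell\cdot(t-\tau)\le1-\theta+s(t)-s(\tau). \tag{10}$$

Indeed, choose $p,q$ with $t_p\le\tau<t_{p+1}$ and $t_{q-1}<t\le t_q$. Both sides of (10) are affine on $[t_p,t_{p+1}]\times[t_{q-1},t_q]\cap\{\tau\le t\}$. At each vertex, either $\tau=t$, or (10) follows from the constraint for a subword, whose exponent is at least $\ell$.

Choose a small $\delta>0$ of which all $t_p$ are multiples. A period consists of $K=T/\delta$ slots, each of $h=\lfloor\delta L\rfloor$ steps. Packet $e_p$ belongs to slot $t_p/\delta$. For $0\le k<K$, put

$$\bar x_k:=x(kh),\qquad \nu_k:=e^{L(s(k\delta)-1)}.$$

We describe the scheme supposing that

$$|w(t)|\le\nu_k\quad\text{throughout slot }k. \tag{11}$$

Step 3 verifies (11) by induction on time.

*Step 2: The scheme.* Slot $k$ creates one integer *symbol* $z_{k,a}$ for each $a$, known to all observers of $a$. It represents the vector $d_{k,a}:=L\nu_kz_{k,a}v_a$. A symbol is *pending* until it is cancelled. At the start of slot $k$, define

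$$\zeta_k:=\sum_{(k',a)\text{ pending},\ k'<k}A^{(k-k')h}d_{k',a}. \tag{12}$$

Agent $i$ knows $\zeta_k$ modulo $\mathcal U_i$, since the terms for coordinates it does not observe lie in $\mathcal U_i$.

For each $a$, fix one observer as its *leader*, and a directed spanning tree of the graph in Assumption 1 rooted at that leader. Each slot has four phases.

*(a) Observe.* All inputs vanish for $n$ steps. Every observer $i$ of $a$ obtains an estimate $g_{i,a}$ of the $a$th coordinate of $\bar x_k-\zeta_k$. The error is at most $C_0\nu_k$, where $C_0$ depends only on the network and the basis.

*(b) Agree.* Using a fresh shared number $\omega$, each observer forms

$$q_{i,a}:=g_{i,a}/(L\nu_k)+\omega.$$

The symbol $z_{k,a}$ is the integer part of the leader's value. The leader $i$ raises an alarm exactly when

$$\operatorname{dist}(q_{i,a},\mathbb Z)\le2C_0/L. \tag{13}$$

An alarm carries $z_{k,a}$ along the tree in reserved time windows. A packet arc is used only if there is an alarm. A physical arc uses Lemma 4 to send $2z_{k,a}+1$ if there is an alarm, and $0$ otherwise.

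Without an alarm, every observer obtains $z_{k,a}$ by taking its own integer part, because the values $q_{i,a}$ differ by at most $2C_0/L$.

*(c) Forward.* Starting from their observers, all symbols of the current period are spread as far as possible along physical links, using Lemma 4. The scheduled packet of the slot, if any, then carries all symbols that have reached its sender in this way. The physical spreading is then repeated. This plan ignores alarms, so it is fixed in advance.

*(d) Cancel.* Each pending symbol $(k',a)$, $k'\le k$, that the plan has brought to a controller of $a$ is assigned to one such controller $j$. In the last $n$ steps, $j$ adds $-A^{(k+1-k')h}d_{k',a}\in\mathcal R_j$ to the state at the end of the slot.

Inputs are zero at all other times. The phases take a number of steps independent of $L$, so they fit in a slot when $L$ is large.

*Step 3: Convergence.* Write $f\lesssim g$ if $f\le e^{C\delta L}g$ for all large $L$, where $C$ is independent of $\delta$, $k$, and $L$. Powers of $L$, constants depending on $\delta$, and $\|A^t\|$ for $t\le h$ are all $\lesssim1$. Since $s$ is Lipschitz, $\nu_k\lesssim\nu_{k+1}$.

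Suppose (11) has held before the current time. With $d_k:=\sum_ad_{k,a}$, phase (b) gives

$$|\bar x_k-\zeta_k-d_k|=O(L\nu_k).$$

This bound is obtained afresh in each slot, so errors do not accumulate. Signalling has zero net effect, and cancellations remove the same terms from $\bar x_{k+1}$ and $\zeta_{k+1}$. Hence

$$\bar x_{k+1}-\zeta_{k+1}=A^h(\bar x_k-\zeta_k-d_k)+\sum_{t=0}^{h-1}A^{h-1-t}w(kh+t).$$

Together with $\zeta_0=0$ and $|\bar x_0|\le1=\nu_0$, this yields

$$|\bar x_k-\zeta_k|\lesssim\nu_k,\qquad |d_{k,a}|\lesssim\nu_k,\qquad |z_{k,a}|\lesssim1. \tag{14}$$

Consider a term of (12). If $r_a=0$, it vanishes because $h\ge n$. Otherwise, since the symbol is pending, no observer of $a$ reaches a controller of $a$ through the packets scheduled in $(k'\delta,k\delta)$. Lemma 3 and (10) give

$$(k-k')\delta\ln r_a\le1-\theta+s(k\delta)-s(k'\delta).$$

Using $|A^tv_a|=O((1+t)^nr_a^t)$ and (14), we obtain

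$$|A^{(k-k')h}d_{k',a}|\lesssim\nu_{k'}\,r_a^{(k-k')\delta L}\le e^{L(s(k\delta)-\theta)}.$$

There are at most $nK$ such terms. Also, $\nu_k\le e^{L(s(k\delta)-\theta)}$, and the signalling inputs are $\lesssim\nu_k$ by (14). These estimates bound $\bar x_k$ and all inputs in the slot. Thus, at the current time in slot $k$,

$$|(x(t),u(t))|\le e^{C\delta L}e^{L(s(k\delta)-\theta)}. \tag{15}$$

Fix $\delta<\theta/(2C)$. By (2) and (15), $|w(t)|\le\chi e^{-\theta L/2}\nu_k\le\nu_k$ for large $L$. This closes the induction.

The same estimate at the end of the last slot gives $|x(Kh)|\lesssim e^{L(s(T)-\theta)}$. Since $s(T)<0$, we have $|x(Kh)|\le1/2$ for small $\delta$ and large $L$. Restart the scheme after each period with every $\nu_k$ halved. The state then converges exponentially.

*Step 4: The rate.* Scheduled packets cost $c(\sigma)/(Kh)=(1+o(1))c(\sigma)/(TL)$ per step.

The estimates in phase (a) are fixed before $\omega$ is drawn. So, under any drift, (13) has conditional probability at most $4C_0/L$. Each alarm uses fewer than $N$ packets. By the strong law for bounded martingale differences, alarms cost $O(1/(Lh))=o(1/L)$ per step almost surely.

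Since $c(\sigma)/T$ was arbitrarily close to $\kappa$, the proof is complete. ∎

**Remark 4 (Role of the events).** The trigger (13) fires when agents might disagree about a correction. Raising the alarm in every slot, with $\omega=0$, gives a deterministic time-triggered scheme of rate $O(1/L)$. So, when $\kappa>0$, event triggering saves at most a network-dependent constant factor in the worst-case rate.

**Remark 5 (Use of the model).** The proof uses $(A,B)$ to exhibit one scheme that works for all of $\Sigma_\varepsilon$. It thereby evaluates the optimization problem (3), which is posed by the data alone. It does not give an efficient algorithm for solving (3). The scheme also permits transients as large as a power of $1/\varepsilon$.

### D. The trade-off between data and communication

**Theorem 3 (Minimal transmission rate).** Under Assumptions 1 and 2 and (2),

$$R(\Sigma_\varepsilon)=\frac{\kappa+o(1)}{\ln(1/\varepsilon)}\qquad(\varepsilon\to0). \tag{16}$$

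Moreover, $\kappa>0$ if and only if $\ell_0>0$. In that case,

$$\ell_0\min_{\ell(\sigma)<\ell_0}c(\sigma)\ \le\ \kappa\ \le\ \ell_0\min_{\ell(\sigma)\le0}c(\sigma). \tag{17}$$

If $y_e\ge0$ are numbers such that every word avoiding $e$ has exponent at least $y_e$, then

$$\kappa\ge\sum_{e\in\mathcal E}c_ey_e. \tag{18}$$

*Proof.* Theorems 1 and 2 give (16). We saw that $\ell_0\le0$ implies $\kappa=0$, and (18) is then trivial. So assume $\ell_0>0$.

Take $0<y\le\ell_0$ and a schedule with $\Gamma<0$. Cut its word from left to right into shortest factors of exponent less than $y$, followed by a possibly empty remainder. Suppose there are $k$ such factors.

Each factor without its last packet has exponent at least $y$, and so does the remainder. Adding the corresponding $k+1$ constraints (5) gives $yT\le k+\Gamma<k$. The choice $y=\ell_0$ proves the lower bound in (17). For $y=y_e>0$, every factor contains $e$, so $e$ is used more than $y_eT$ times. This proves (18).

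For the upper bound, take a word $\sigma$ with $\ell(\sigma)\le0$. Place a copy at each time $j/\ell_0$, $0<j<M$, with $T=M/\ell_0$ and constant levels. Any window in (5) longer than $1/\ell_0$ contains a whole copy, so (5) holds. Apply (7) and let $M\to\infty$. ∎

Thus, when $\kappa>0$, halving the necessary communication requires, to first order, squaring the signal-to-noise ratio of the data.

## IV. Examples

### A. One unstable mode

Suppose Assumptions 1 and 2 hold, and $A$ has exactly one eigenvalue $\lambda$ outside the closed unit disc, counted with multiplicity. By (4), $\ell(\sigma)\le0$ exactly when an observer of $\lambda$ reaches a controller of $\lambda$ through $\sigma$. Otherwise $\ell(\sigma)=\ln|\lambda|$. Theorem 3 gives

$$\kappa=d\,\ln|\lambda|,$$

where $d$ is the price of a cheapest path from an observer to a controller. Physical links on this path are free.

### B. The coupled pendulums of [1]

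These three pendulums obey $\ddot\varphi=(5I-1.25\mathcal L)\varphi+u/4$, where $\mathcal L$ is the Laplacian of a path. They are discretized with step $0.01$. Use the architecture of Remark 1 with unit prices.

The eigenvalues $\exp(\pm0.01\sqrt\mu)$, $\mu\in\{5,3.75,1.25\}$, are distinct. Without packets the controllers learn nothing, so $\ell_0=0.01\sqrt5$. Every eigenvector of $\mathcal L$ has a nonzero first entry. Hence sensor 1 observes every mode and controller 1 controls every mode, and one packet from sensor 1 has exponent $-\infty$. By (16) and (17),

$$R(\Sigma_\varepsilon)=\frac{0.01\sqrt5+o(1)}{\ln(1/\varepsilon)}.$$

To first order, only one sensor needs to transmit. This is an asymptotic statement, and it does not predict the count at the noise level or settling time used in [1].

### C. Bursts can beat regular transmissions

Let $x^+=\operatorname{diag}(e^3,e^2)x+[u_2\ u_3]^\top$. Agent 1 measures $x$ and has no input. Agents 2 and 3 have no measurements. There are two packets of unit price, $a:1\to2$ and $b:2\to3$.

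A word has exponent $3$ if it contains no $a$. It has exponent $-\infty$ if some $a$ precedes some $b$, and exponent $2$ otherwise. Hence (18) gives $\kappa\ge3+2=5$. Sending $ab$ at regular intervals, as in (17), costs $6$.

Now repeat the following pattern with period $1$, using level $1$ at both endpoints.

| Packet | $a$ | $b$ | $a$ | $b$ | $a$ |
|---|---|---|---|---|---|
| Time | 0 | 0 | 0 | 0 | 1/2 |
| Level | 1 | 1 | 0 | 0 | 1/2 |

The non-void windows in (5) are of three kinds. Those of length $0$ lose at most one level. Those of length $1/2$ have exponent at most $3$ and gain half a level. Those of length $1$ have exponent $2$ and gain one level. So (5) holds, and (7) gives $\kappa=5$.

The second copy of $ab$ removes the model error caused by the first correction, which permits a longer silence afterwards.

## V. Concluding Remarks

We have determined, to first order as the data become accurate, the minimal transmission rate of a generic stabilizable, strongly connected network that drifts within its data-consistent set. The lower bound applies to every triggering rule and needs no genericity. The matching scheme uses a common-basis condition, a known bound on the initial state, and a shared dither. It remains open whether deterministic local triggers always attain $\kappa$, and what the exact constant is when Assumption 2 fails.

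## References

[1] X. Wang, J. Sun, G. Wang, F. Allgöwer, and J. Chen, "Data-driven control of distributed event-triggered network systems," arXiv:2208.10303, 2022.

[2] H. J. van Waarde, M. K. Camlibel, and M. Mesbahi, "From noisy data to feedback controllers: Nonconservative design via a matrix S-lemma," *IEEE Trans. Autom. Control*, vol. 67, no. 1, 2022.

[3] C. De Persis, R. Postoyan, and P. Tesi, "Event-triggered control from data," *IEEE Trans. Autom. Control*, vol. 69, no. 6, 2024.

[4] Z. Yang, X. Lyu, D. Shi, and L. Shi, "Data-driven co-design of event-triggered and sparse control for resource-aware networked control systems," arXiv:2605.17816, 2026.

[5] S. Tatikonda and S. Mitter, "Control under communication constraints," *IEEE Trans. Autom. Control*, vol. 49, no. 7, 2004.

[6] A. S. Matveev and A. V. Savkin, *Estimation and Control over Communication Networks*. Birkhäuser, 2009.

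[7] S. Yüksel and T. Başar, *Stochastic Networked Control Systems*. Birkhäuser, 2013.

[8] K. Okano and H. Ishii, "Stabilization of uncertain systems with finite data rates and Markovian packet losses," *IEEE Trans. Control Netw. Syst.*, vol. 1, no. 4, 2014.

[9] M. J. Khojasteh, P. Tallapragada, J. Cortés, and M. Franceschetti, "The value of timing information in event-triggered control," arXiv:1609.09594, 2016.

[10] B. Han, V. Kostina, and B. Hassibi, "Quantized online LQR," arXiv:2604.11930, 2026.

[11] D. J. Antunes and J. P. Hespanha, "Event-triggered control cannot improve the $\ell_2$ gain of $h_\infty$ optimal periodic control and transmit at a smaller average rate," arXiv:2310.17033, 2023.

[12] H. Kobayashi, H. Hanafusa, and T. Yoshikawa, "Controllability under decentralized information structure," *IEEE Trans. Autom. Control*, vol. 23, no. 2, 1978.

[13] B. D. O. Anderson and J. B. Moore, "Time-varying feedback laws for decentralized control," *IEEE Trans. Autom. Control*, vol. 26, no. 5, 1981.

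[14] Z. Gong and M. Aldeen, "Stabilization of decentralized control systems," *J. Math. Syst. Estim. Control*, vol. 7, no. 1, 1997.

[15] F. Liu, L. Wang, D. Fullmer, and A. S. Morse, "Distributed feedback control of multi-channel linear systems," arXiv:1912.03890, 2019.

[16] D. Kempe, J. Kleinberg, and A. Kumar, "Connectivity and inference problems for temporal networks," *J. Comput. Syst. Sci.*, vol. 64, no. 4, 2002.

[17] M. Saks and S. Zhou, "$\mathrm{BP_HSPACE}(S)\subseteq\mathrm{DSPACE}(S^{3/2})$," *J. Comput. Syst. Sci.*, vol. 58, no. 2, 1999.

[18] H. J. van Waarde, J. Eising, H. L. Trentelman, and M. K. Camlibel, "Data informativity: A new perspective on data-driven analysis and control," *IEEE Trans. Autom. Control*, vol. 65, no. 11, 2020.
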